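# A SECANT PROOF OF THE ENVELOPE THEOREM FOR INCREASING CONVEX-ALONG-RAYS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinov proved that a function from the nonnegative orthant to $\mathbf R\cup\{+\infty\}$ is a supremum of shifted min-type functions exactly when it is lower semicontinuous, increasing and convex on every closed ray from the origin. We give a short proof directly from the definitions. The required minorants are written down by a formula, without homogenization, separation or subgradients.

**Key words.** Abstract convexity, ICAR functions, min-type functions, secant inequality, second conjugate.

**1. Introduction.** A basic problem of abstract convexity is to describe the pointwise suprema of a given family $H$ of simple functions. Such suprema are called $H$-convex. When $H$ consists of the shifted min-type functions on $\mathbf R^n_+$, the answer involves the increasing convex-along-rays (ICAR) functions. The real-valued case is due to Abasov and Rubinov [1] (see also [7]). Rubinov [5, Theorem 4.2] then showed that a function with values in $\mathbf R_{+\infty}=\mathbf R\cup\{+\infty\}$ is $H$-convex precisely when it is lower semicontinuous (l.s.c.) and ICAR. Rays are understood here to contain the origin (see Remark 3.1).

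The proof in [5] passes to a positively homogeneous function of $n+1$ variables and regularizes it. It then uses subdifferentials of sublinear functions of two variables. The shortest earlier argument known to us avoids the extra variable and has three steps.

1) Represent $t\mapsto f(ty)$ as a supremum of affine functions, by the envelope theorem for closed convex functions [4, Theorem 12.1]. That theorem is proved by separating points from the epigraph and then eliminating vertical separating lines.
2) Show that nonnegative slopes suffice.
3) Substitute $t=\min_{y_i>0}x_i/y_i$ and use monotonicity.

We attribute this argument to Rubinov's book [6] and, for general cones, to Dutta, Martínez-Legaz and Rubinov [2]; our account of these two texts is from memory. Its main difficulty lies in the cited theorem, since for $n=1$ steps 1) and 2) are the whole problem.

In this paper we keep step 3), which already appears in homogeneous form in [5, proof of Proposition 4.2], and replace steps 1) and 2) by an explicit line. A secant of a convex function lies below the graph outside the interval between its two nodes. This classical fact is often used for lower bounds valid on part of the domain (see for example [3]). For an *increasing* function, lowering the secant by its rise over that interval puts it below the graph everywhere, and its slope is automatically nonnegative. At a point where the function is infinite, monotonicity alone supplies a line. The resulting proof relies on no outside result. It also yields the real-valued theorem and a formula for the second conjugate of any ICAR function.

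**2. Preliminaries.** Vectors are ordered coordinatewise. For $l,x\in\mathbf R^n_+$ put
$$\langle l,x\rangle=\min_{i:\ l_i>0}l_ix_i\quad(l\ne0),\qquad \langle 0,x\rangle=0 .$$
Let $L$ be the set of the *min-type functions* $\langle l,\cdot\rangle$. Let $H$ be the set of their shifts $\langle l,\cdot\rangle-c$ with $c\in\mathbf R$. In particular, $H$ contains the real constants.

DEFINITION 2.1. A function $f:\mathbf R^n_+\to\mathbf R_{+\infty}$ is *$H$-convex* if it is the pointwise supremum of a subset of $H$.

DEFINITION 2.2. A function $f:\mathbf R^n_+\to\mathbf R_{+\infty}$ is *ICAR* if $x\ge x'$ implies $f(x)\ge f(x')$, and $t\mapsto f(ty)$ is convex on $[0,+\infty)$ for every $y\in\mathbf R^n_+$.

For nonzero $y\in\mathbf R^n_+$, let $1/y$ have coordinates $1/y_i$ where $y_i>0$, and $0$ elsewhere. Then $\langle 1/y,x\rangle=\min_{y_i>0}x_i/y_i$, so
$$\langle 1/y,y\rangle=1,\qquad x\ge\langle 1/y,x\rangle\,y\quad(x\in\mathbf R^n_+).\tag{2.1}$$

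**3. ICAR functions.** We begin with the easy half of the theorem and the secant inequality. Both are standard.

**Proposition 3.1.** *If $f:\mathbf R^n_+\to\mathbf R_{+\infty}$ is $H$-convex, then it is l.s.c. and ICAR.*

*Proof.* Each member of $H$ is continuous, increasing and affine on every closed ray from the origin. Suprema preserve lower semicontinuity, monotonicity and convexity. □

**Lemma 3.1.** *Let $0<\theta<1$. If a convex function $g:[0,+\infty)\to\mathbf R_{+\infty}$ agrees with a real affine function $s$ at $\theta$ and $1$, then $g\ge s$ outside $[\theta,1]$.*

*Proof.* If the convex function $g-s$ were negative at some $t\notin[\theta,1]$, it would be negative at the middle one of the points $t,\theta,1$. But it vanishes there. □

REMARK 3.1. Definition 2.4 of [5], as printed, asks for convexity only for $t>0$. The endpoint has to be included for the theorem to be true. Indeed, let $n=1$, $f(0)=0$ and $f(x)=1$ for $x>0$. This function is l.s.c., increasing and convex on the open ray. It is not convex on the closed ray, so by Proposition 3.1 it is not $H$-convex.

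**4. $H$-convex functions.** The following construction requires no semicontinuity.

**Proposition 4.1.** *Let $f$ be ICAR, $y\in\mathbf R^n_+$ and $0<\theta<1$. For each real $r\le f(\theta y)$ there is $h\in H$ with $h\le f$ and $h(y)=r$.*

*Proof.* If $r\le f(0)$, take the constant $r$. Otherwise $f(0)<r$ and $y\ne0$. Put
$$h(x)=r+a\big(\langle 1/y,x\rangle-1\big),\qquad
a=\frac1{1-\theta}\cdot\begin{cases}f(y)-f(\theta y)&\text{if } f(y)<+\infty,\\ r-f(0)&\text{if } f(y)=+\infty.\end{cases}\tag{4.1}$$
Since $0\le a<+\infty$, we have $h\in H$, and $h(y)=r$ by (2.1).

Given $x\in\mathbf R^n_+$, let $t=\langle 1/y,x\rangle$, so that $h(x)=r+a(t-1)$. By (2.1), $f(ty)\le f(x)$. It therefore suffices to check that $h(x)\le f(ty)$.

1) If $t\in[\theta,1]$, then $h(x)\le r\le f(\theta y)\le f(ty)$.
2) If $t\notin[\theta,1]$ and $f(y)<+\infty$, then $h(x)\le f(y)+a(t-1)\le f(ty)$ by Lemma 3.1.
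3) If $t\notin[\theta,1]$ and $f(y)=+\infty$, then either $t>1$ and $f(ty)=+\infty$, or $t<\theta$ and $h(x)\le r+a(\theta-1)=f(0)\le f(ty)$. □

**Theorem 4.1** (Rubinov [5, Theorem 4.2]). *The $H$-convex functions $f:\mathbf R^n_+\to\mathbf R_{+\infty}$ are exactly the l.s.c. ICAR functions.*

*Proof.* One direction is Proposition 3.1. Conversely, let $f$ be l.s.c. and ICAR, let $y\in\mathbf R^n_+$, and let $r<f(y)$ be real. Lower semicontinuity gives $\theta\in(0,1)$ with $r<f(\theta y)$. Proposition 4.1 then gives $h\in H$ with $h\le f$ and $h(y)=r$. Hence $f$ is the supremum of its minorants in $H$. □

This completes the proof of the main theorem, including the case $f\equiv+\infty$. Points on the boundary of the orthant, or of the set where $f$ is finite, need no separate treatment.

EXAMPLE 4.1. Let $n=1$, $f(x)=-\sqrt{1-x}$ on $[0,1]$, and $f(x)=+\infty$ for $x>1$. There is no subgradient at $y=1$. For $0<\varepsilon<1$, formula (4.1) with $\theta=1-\varepsilon^2$ and $r=-\varepsilon$ gives the minorant $h(x)=-\varepsilon+(x-1)/\varepsilon$. Its value at $1$ tends to $f(1)=0$ as $\varepsilon\to0$.

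The same construction gives the two companion results of [5, Section 4].

**Theorem 4.2** ([1]; see [5, Theorem 4.1]). *The real-valued $H$-convex functions on $\mathbf R^n_+$ are exactly the real-valued ICAR functions.*

*Proof.* Let $f$ be real-valued and ICAR. Lemma 3.1 at $t=2$ gives
$$0\le f(y)-f(\theta y)\le(1-\theta)\big(f(2y)-f(y)\big)\qquad(0<\theta<1).$$
So every $r<f(y)$ satisfies $r<f(\theta y)$ for some $\theta\in(0,1)$, and Proposition 4.1 applies as before. The converse is Proposition 3.1. □

For $f:\mathbf R^n_+\to\mathbf R_{+\infty}$, the first and second Fenchel-Moreau conjugates with respect to $L$ are
$$f_L^*(l)=\sup_{x\in\mathbf R^n_+}\big(\langle l,x\rangle-f(x)\big),\qquad f_L^{**}(x)=\sup_{l\in\mathbf R^n_+}\big(\langle l,x\rangle-f_L^*(l)\big).$$

**Theorem 4.3.** *A function $f:\mathbf R^n_+\to\mathbf R_{+\infty}$ equals $f_L^{**}$ precisely when it is l.s.c. and ICAR. Moreover, every ICAR function $f$, whether l.s.c. or not, satisfies*
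$$f_L^{**}(y)=\sup_{0<\theta<1}f(\theta y)\qquad(y\in\mathbf R^n_+).\tag{4.2}$$

*Proof.* For real $c$, the inequality $\langle l,\cdot\rangle-c\le f$ means that $c\ge f_L^*(l)$. Thus $f_L^{**}$ is the supremum of the minorants of $f$ in $H$, and the first assertion is Theorem 4.1.

Proposition 4.1 gives the inequality $\ge$ in (4.2). For the reverse inequality, each minorant $h\in H$ satisfies $h(y)=\lim_{\theta\uparrow1}h(\theta y)\le\sup_{0<\theta<1}f(\theta y)$. □

REMARK 4.1. Lower semicontinuity is omitted from the statement of [5, Theorem 4.3], but it is needed. For $n=1$, let $f=0$ on $[0,1)$ and $f=+\infty$ elsewhere. Then $f$ is ICAR, while (4.2) gives $f_L^{**}(1)=0\ne f(1)$.
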